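# Limits of Segmenting Watermarked Texts From Sliding-Window $p$-Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to find the watermarked part of a text is to scan each window of $B$ tokens against a key of length $n$, calibrate the scan with $T$ random keys, and look for a change point in the resulting $p$-values. For a text of length $m$, Li, Li and Zhang (2024) bound the error of this approach by $O_p(\sqrt{mB\log(m/B)})$. We determine how far any use of these $p$-values can improve the bound under exponential minimum sampling. Over a broad class of autoregressive models, once windows are long enough to be detected, the minimax error has order $\sqrt{B\log n}$. A model that quotes its own output forces an error of order $\log n$ even when exact scan statistics are disclosed for all window sizes up to $n^{1/4}$. For independent tokens we find two sharp phase transitions in $B$. With the best window size, the error drops from order $\log n$ to order one when $T$ crosses an explicit power of $n$. With $K$ window sizes, the drop occurs when $K\log T$ reaches order $\log n$.

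## 1 Introduction

A published document often mixes human writing with the output of a large language model (LLM). If the provider watermarks its output, one can ask where the generated passage begins. Insertions and deletions shift the passage relative to the watermark key, so the detector must also search for the alignment.

Li, Li and Zhang (2024) proposed a two-stage solution. The first stage compares each text window with every window of the key and converts the best score into a randomization $p$-value. The second stage estimates a change point from the $p$-values. Only the first stage needs the secret key. They recommend windows of size $\lfloor 3n^{1/3}\rfloor$ and leave a thorough study of this choice open. They also observe that the number of random keys has little effect in their experiments.

We ask how much information about the boundary survives the first stage. A window with little watermark is hidden behind chance matches at wrong alignments. A window with much watermark receives the smallest possible $p$-value. It can therefore happen that every window with an endpoint near the boundary is uninformative. The remaining windows reveal only the sum of the scores near the boundary, and a sum cannot distinguish a few strongly marked tokens from many weakly marked ones. We turn this observation into lower bounds for all second-stage estimators, and give estimators that match them.

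### 1.1 Related works and contributions

Exponential minimum sampling is due to Aaronson (2023). Kuditipudi et al. (2023) combined it with a key sequence, an alignment search and a randomization test. Li, Liu and Li (2025) extend the two-stage method to weighted scores and keep the $n^{1/3}$ rule. Pan et al. (2024) study window sizes empirically for a different method.

When the aligned score of every token is observed, Bonnerjee et al. (2025) localize watermarked segments with error $O_p(1)$, and Blanchet et al. (2026) derive phase transitions for token-level localization. Bounded error is also the optimal rate for a fixed mean shift in classical change point analysis (Verzelen et al., 2020). The lower bound closest in spirit to ours is that of Li, Zhu, Li and Shi (2026), for estimators that see one detector score per text segment. To our knowledge, no earlier lower bound accounts for overlapping windows, the alignment search or the finite randomization.

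We make three contributions.

(a) We find the minimax error $\sqrt{B\log n}$ for autoregressive models. We construct a model for which neither more random keys nor more window sizes bring the error below order $\log n$; see Theorems 1–2.

(b) For independent tokens, we locate both phase boundaries in $B$, obtain the leading constant for long windows, and find the critical number of random keys; see Theorem 3 and Corollary 1.

(c) We determine, up to a constant factor, how many window sizes are needed for bounded error; see Theorem 4.

The $\log n$ cost of an alignment search is classical (Arratia and Waterman, 1985). Our lower bounds end with Le Cam's two-point argument, and the last step of Algorithm 1 is a biased cumulative sum like that of Bonnerjee et al. (2025).

## 2 Problem setup

### 2.1 Watermarked text generation

Let $\mathcal V$ be the vocabulary. The key consists of independent $\mathrm{Exp}(1)$ variables $E_{k,v}=-\log\xi_{k,v}$, with rows $1\le k\le n$ and columns $v\in\mathcal V$. If $\mu_k$ is the next token prediction (NTP) distribution given $y_{1:k-1}$, the provider outputs
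$$y_k=\arg\min_v E_{k,v}/\mu_k(v).$$
We fix $0<a<b<1$ and assume that, for every $k$ and every history,
$$a\le\sum_v\mu_k(v)^2\le b. \tag{1}$$
The middle term is the conditional mean of $\mu_k(y_k)$, the quantity that governs power in Li, Li and Zhang (2024). Put $A=\lceil1/a\rceil$. The vocabulary may have any finite size of at least $2A+1$.

The published text $\tilde y_{1:m}$ starts with an arbitrary fixed string $\tilde y_{1:\tau}$. It continues with a generated passage, $\tilde y_i=y_{i+d}$ for $\tau<i\le m$. The change point $\tau$, the offset $d$ and the model are unknown. We assume $\sqrt n\le m\le n$ and $m/4\le\tau\le3m/4$.

Let $\mathcal P$ be the class of all such instances. Let $\mathcal P_0$ be the subclass with nonrandom $\mu_k$, in which tokens are independent but need not be identically distributed.

### 2.2 Window-level detection

We read key rows modulo $n$, which avoids truncated key windows. For an interval $I\subset\{1,\dots,m\}$, define
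$$S_e(I)=\sum_{i\in I}E_{i+e,\tilde y_i},\qquad M(I)=\min_{e\in\mathbb Z_n}S_e(I).$$
The scan statistic of Li, Li and Zhang is $1-M(I)/|I|$. Let $M^{(1)},\dots,M^{(T)}$ be computed from $T$ independent random keys, shared by all windows, and set
$$p(I)=\frac{1+\#\{j:M^{(j)}(I)\le M(I)\}}{T+1}.$$

An estimator sees the published text and $p(I)$ for all windows with $|I|\in\mathcal B$. It knows $a,b,n,T$, but not the key. We assume
$$\sum_{B\in\mathcal B}B^{5/2}\le n^{15/16}. \tag{2}$$
This allows one size up to $n^{3/8}$, or all sizes up to $n^{1/4}$.

The *minimax error* $R$ is the infimum of those $r$ for which some estimator satisfies $P(|\hat\tau-\tau|>r)\le1/4$ throughout $\mathcal P$. Define $R_0\le R$ in the same way for $\mathcal P_0$. We write
$$L=\log n,\qquad J(x)=x-1-\log x\quad(0<x\le1),$$
and $J(x)=0$ for $x>1$. All results are for large $n$ and fixed $\epsilon\in(0,1)$. Positive constants $c,C$ may depend on $a,b,\epsilon$. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly over instances.

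## 3 Limits of sub-string identification

For a single size $B$, let $p_t=p(\{t-B+1,\dots,t\})$ and
$$\hat t\in\arg\max_{B\le r\le m}\sum_{t=B}^r\left(\mathbf 1\{p_t>L^{-2}\}-\tfrac12\right). \tag{3}$$

**Theorem 1.** *If $BJ(b)\ge(1+\epsilon)L$ and $T\ge2L^2$, then on $\mathcal P$, w.h.p.,*
$$0\le\hat t-\tau\le\min\{B,\,C\sqrt{BL}\}.$$

The proof uses no independence between $p$-values. Such independence can fail at any distance, since identical windows receive identical $p$-values. The original estimator does not attain this rate.

**Proposition 1.** *Let $B/L\to\infty$, $T\to\infty$ and $\log T=O(L)$. Apply the Kolmogorov–Smirnov estimator of Li, Li and Zhang to $p_B,\dots,p_m$, indexing windows by their centres as they do. On $\mathcal P$, its error is w.h.p. at least $(1/2-o(1))B$.*

The next result shows that the rate of Theorem 1 is optimal.

**Theorem 2.** *Suppose $a\le0.5$ and $b\ge0.68$. For every $T$ and every $\mathcal B$, with $B_*=\min\mathcal B$,*
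$$R\ge c\sqrt{L\max(B_*,L)}.$$
*This remains true if the estimator also sees $M(I)$ and the minimizing offset of every window.*

Thus $R\asymp\sqrt{B\log n}$ under the conditions of both theorems, and the best error over all choices of $\mathcal B$ and $T$ has order $\log n$. For $m\asymp n$ and $B\asymp n^{1/3}$, the earlier bound is $n^{2/3}\sqrt{\log n}$, while the minimax error has order $n^{1/6}\sqrt{\log n}$.

**Example 1 (A model that quotes itself).** The model behind Theorem 2 first writes a uniformly random binary passage, which is not published. Later it copies the passage, replacing each token by a third symbol with probability $0.2$. The key entries of the copy have mean $0.68$ at the true offset and mean $0.6$ at the offset of the original. The scan therefore prefers the wrong offset, which says nothing about a short stretch just before the copy.

**Remark 1.** All our lower-bound instances have $d=0$. On them, a key holder can maximize $\sum_{i\le r}\{E_{i,\tilde y_i}-(1+b)/2\}$ over $r$ and obtain error $O_p(1)$, by Lemma 1(a). The lower bounds thus measure information lost in the first stage.

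### 3.1 Independent tokens

Quotation is impossible in $\mathcal P_0$. If $x$ is the average key entry of a window at the true offset, then roughly
$$-\log p(I)\approx\min\{(BJ(x)-\log n)_+,\ \log T\};$$
see (A.4) for a precise version. The $p$-value tracks $x$ only when $\log n<BJ(x)<\log(nT)$. Both ends of this range produce a phase transition.

**Theorem 3.** *Let $\mathcal B=\{B\}$.*

*(i) If $BJ(b)\le(1-\epsilon)L$, then $R_0\ge n^c$ for every $T$.*

*(ii) If $BJ(b)\ge(1+\epsilon)L$ and $BJ(a)\le(1-\epsilon)\log(nT)$, then $R_0\le C$.*

*(iii) If $BJ(a)\ge(1+\epsilon)\log(nT)$, then $R_0\ge c\sqrt{BL}$. If moreover $T\ge2L^2$, $B/L\to\infty$ and $\log B=o(L)$, then*
$$R_0=(1+o(1))\,\rho\sqrt{\frac{B\log n}{2}},\qquad \rho=\frac1{1-b}-\frac1{1-a}.$$

**Corollary 1.** *Let $T=n^{\beta+o(1)}\ge2L^2$ for a fixed $\beta\ge0$, and put $\beta^*=J(a)/J(b)-1$. Then*
$$\min_BR_0\asymp\log n\quad\text{if }\beta<\beta^*,\qquad\min_BR_0=O(1)\quad\text{if }\beta>\beta^*.$$

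For example, $a=0.2$ and $b=0.6$ give $\beta^*\approx6.3$. Raising $T$ from $2\log^2n$ to $n^6$ then leaves the order of the error unchanged.

### 3.2 Several window sizes

Several window sizes can replace a large number of random keys.

**Theorem 4.** *Let $K=|\mathcal B|$.*

*(i) If $K\{\log T+(\log L)^2\}\le cL$, then $R_0\ge cL/K$, whichever sizes are used.*

*(ii) If $(\log L)^2\le\log T\le L$, then some set of $K\le CL/\log T$ sizes gives $R_0\le C$.*

The following procedure attains both bounded-error results. Let
$$F_I(x)=P(M^{(1)}(I)\le x\mid\tilde y),$$
which is determined by the published text. Put
$$g(x)=x(1-x)e^{-x}\mathbf 1\{x>0\},\qquad\gamma=a^2(1-\sqrt b)e^{-2/a}/64.$$
The procedure uses a grid $\mathcal G$ of sizes, a margin $\lambda$, and a companion $I'$ for each window $I=\{s+1,\dots,s+B\}$ with $B\in\mathcal G$.

- For Theorem 3(ii), take $\mathcal G=\{B\}$, $\lambda=\sqrt B$ and $I'=\{s,\dots,s+B-1\}$.
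- For Theorem 4(ii), start $\mathcal G$ at $\lfloor L/(2J(a))\rfloor$, use steps of $\lfloor\log T/(8\log(2/a))\rfloor$, and stop at the first size that is at least $3L/J(b)$. Take $\lambda=\frac14\log T$, $I'=\{s,\dots,s+B\}$ and $\mathcal B=\mathcal G\cup(\mathcal G+1)$.

**Algorithm 1.**

1. Compute $\hat t$ from (3) with the size $\bar B=\max\mathcal G$.
2. Call a window with size in $\mathcal G$ *readable* if $\lambda\le-\log p(I)\le\log T-\lambda$.
3. For each $s$, take the shortest readable window $I$ starting at $s+1$ and set $g_s=g\big(F_{I'}^{-1}(p(I'))-F_I^{-1}(p(I))\big)$. If there is none, set $g_s=0$.
4. Return a minimizer $\hat\tau$ of $\sum_{s=\hat t-\bar B+1}^r(g_s-\gamma)$ over $\hat t-\bar B\le r\le\hat t$.

## 4 Discussions

Asymptotically, the best window size has order $\log n$. The insensitivity to $T$ reported by Li, Li and Zhang agrees with Corollary 1. Our results do not rank window sizes at their text length of 500, where $3n^{1/3}$ is a small multiple of $\log n$.

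We have treated one boundary and the unweighted score for exponential minimum sampling. Inverse transform sampling and Levenshtein costs are not covered. We have not found the exponent in Theorem 3(i) or the behavior exactly at the phase boundaries. We also do not know whether the bound $L/K$ in Theorem 4(i) is attained for growing $K$.

# Appendix

## A Proofs of the main results

### A.1 Preliminaries

Write $X_i=E_{i+d,\tilde y_i}$ and $S(I)=S_d(I)$. Let $\Gamma_B$ be a sum of $B$ independent $\mathrm{Exp}(1)$ variables, and put
$$H_B(x)=-\log P(\Gamma_B\le x),\qquad H(I)=H_{|I|}(S(I)).$$
We use the facts that $J(x)\ge(1-x)^2/2$ on $(0,1]$, with ratio tending to one as $x\uparrow1$, and that $J(x)\le(1-x)^2$ on $[1/2,1]$.

**Lemma 1.** *Let $I$ be a window of size $B$.*

*(a) Put $u_i=1$ for $i\le\tau$ and $u_i=\sum_v\mu_{i+d}(v)^2$ otherwise. Then*
$$P\Big(\Big|S(I)-\sum_{i\in I}u_i\Big|\ge x\Big)\le2e^{-c\min(x^2/B,\,x)}.$$

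*(b) In $\mathcal P_0$, $S_e(I)\sim\Gamma_B$ for $e\ne d$. Hence $H_B(S_e(I))\sim\mathrm{Exp}(1)$.*

*(c) $BJ(x/B)\le H_B(x)\le BJ(x/B)+1+\frac12\log B$.*

*(d) $(4B)^{-1}\min\{1,ne^{-H_B(x)}\}\le F_I(x)\le\min\{1,ne^{-H_B(x)}\}$.*

*Proof.* (a) Given the earlier rows, $\min_vE_{k,v}/\mu_k(v)$ is $\mathrm{Exp}(1)$ and is independent of the minimizer, whose law is $\mu_k$. So for $i>\tau$,
$$X_i=\pi_iZ_i,\qquad\pi_i=\mu_{i+d}(y_{i+d}), \tag{A.1}$$
where $Z_i\sim\mathrm{Exp}(1)$ is independent of $\pi_i$ and the earlier rows. For $i\le\tau$, the same holds with $\pi_i=1$. In row order, the $X_i-u_i$ are martingale differences bounded in absolute value by $Z_i+1$. Bernstein's inequality applies.

(b) Represent $e-d$ by $\delta$ with $0<|\delta|\le n/2$. Each $\tilde y_i$ is constant or a function of row $i+d$. Traverse $I$ upward if $\delta>0$ and downward otherwise. At step $i$, row $i+e$ has been used neither by an earlier term nor by $\tilde y_i$. The terms are therefore independent $\mathrm{Exp}(1)$.

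(c) For $x\le B$, use Chernoff's bound, and $P(\Gamma_B\le x)\ge e^{-x}x^B/B!$ with $B!\le e\sqrt B(B/e)^B$. Monotonicity covers $x>B$.

(d) The upper bound is a union bound. For the lower bound, at least $n/(2B)$ offsets read disjoint rows, and $1-e^{-z}\ge\frac12\min(1,z)$. ∎

### A.2 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Put $\alpha=L^{-2}$ and $w=\min\{B,\lceil4\sqrt{BL}/(1-b)\rceil\}$. For $t\le\tau$, exchangeability of the keys gives $P(p_t\le\alpha)\le\alpha$.

Let $I$ end at $t\ge\tau+w$. We apply Lemma 1(a), with failure probability $O(n^{-c})$. If $w=B$, then $S(I)\le(b+\eta)B$ for a small fixed $\eta$. If $w<B$, then $S(I)\le B-2\sqrt{BL}$. In both cases Lemma 1(c) gives $H(I)\ge(1+\epsilon/2)L$, so $F_I(M(I))\le n^{-\epsilon/2}$.

Given the true key, $(T+1)p_t-1$ is binomial with parameters $T$ and $F_I(M(I))$. The event $p_t>\alpha$ requires it to exceed $\alpha T/2$. By Markov's inequality, $P(p_t>\alpha)=o(1/L)$.

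If $\hat t=\tau-k$ with $k\ge1$, at least half of $p_{\tau-k+1},\dots,p_\tau$ are at most $\alpha$. For $2^{j-1}<k\le2^j$, this requires at least $2^{j-2}$ such values among the last $2^j$ up to time $\tau$. That event has probability at most $4\alpha$. Summing over $O(L)$ values of $j$ gives $P(\hat t<\tau)=o(1)$. The same argument to the right of $\tau+w$ gives $P(\hat t>\tau+w)=o(1)$. ∎

*Proof of Proposition 1.* For a large constant $C'$, Lemma 1(a),(c) and a union bound give $H(I)\ge\log(n^3T)$ for all windows ending at $t\ge\tau+C'\sqrt{BL}$, w.h.p. By Lemma 1(d), w.h.p. all these windows have $p_t=1/(T+1)$. Also $p_\tau>1/(T+1)$ w.h.p.

Suppose $N\ge1$ of the $m'$ available $p$-values exceed this minimum. Consider a split after $r$ of them such that all later values are minimal. The Kolmogorov–Smirnov distance is then $N/r$. With the estimator's weight $r(m'-r)/m'^{3/2}$, the criterion equals $N(m'-r)/m'^{3/2}$, which strictly decreases in $r$. The selected window thus ends by $\tau+C'\sqrt{BL}$, and its centre is at most $\tau-B/2+o(B)$. ∎

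### A.3 The lower-bound construction

Take $d=0$ and $t_0=\lfloor m/2\rfloor$. The *core* is $\mathcal C=\{t_0+1,\dots,t_0+\ell\}$. Reserve a set $\mathcal A$ of $A$ symbols for it, and call the other symbols *outer*. The published text before the core is any fixed string of outer symbols.

For $u\in[a,b]$, let $q_u$ mix the uniform distribution on $A$ symbols with a point mass of weight $\nu$ on one of them, where $\nu^2+(1-\nu^2)/A=u$. Then $\sum_vq_u(v)^2=u$. Its entries take at most two values, both at least $(1-\sqrt b)/A$.

Outside the core we use one of two *surroundings*.

- **Plain, with level $u$.** Every $\mu_k$ is $q_u$ on $A$ fixed outer symbols. The level may be random.
- **Quoting.** Let $\Lambda=\lfloor m/4\rfloor$, and take outer symbols $0,1,*$. At the $\max\mathcal B$ positions after the core, $\mu_k$ puts mass $0.8$ on $y_{k-\Lambda}$ and $0.2$ on $*$. Elsewhere $\mu_k$ is uniform on $\{0,1\}$. This satisfies (1) when $a\le0.5$ and $b\ge0.68$.

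Inside the core we use a *filling* $(w,u')$. It sets $\tau=t_0+\ell-w$. The human tokens in the core are independent and uniform on $\mathcal A$. The core NTP distributions are independent uniformly random permutations of $q_{u'}$ on $\mathcal A$. This defines a prior on $\mathcal P$, supported on $\mathcal P_0$ for plain surroundings.

Let $U$ consist of the level of the surroundings, the published text, the random keys, and all true key entries outside $\mathcal C\times\mathcal A$. By symmetry, each published core token is uniform on $\mathcal A$ and independent of its $X_i$. Therefore *$U$ has the same law under every filling and is independent of $\Sigma=\sum_{i\in\mathcal C}X_i$.*

Set
$$h_B=\log\frac n{BL^2},\qquad h_{\rm sat}=\log(nT|\mathcal B|\ell L),\qquad\sigma_B=\sqrt{L\max(B,L)}.$$
An offset is *far* if its cyclic distance from $0$ is at least $\ell$. A window of size $B$

- is *hidden* if $H(I)\le h_B$, or if $S_e(I)<S(I)$ for some far $e$;
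- is *saturated* if $H(I)\ge h_{\rm sat}$;
- *cuts* the core if it meets the core without containing it.

**Lemma 2.** *Suppose $\ell\to\infty$ and*
$$\ell L^2\sum_{B\in\mathcal B}B(B+\ell)=o(n). \tag{A.2}$$
*The following bounds hold for $R$, and for $R_0$ if the surroundings are plain.*

*(a) Suppose that under the fillings $(0,b)$ and $(\ell,b)$, w.h.p. all windows meeting the core are hidden. Then the minimax error is at least $\ell/2$, even if all $M(I)$ and all minimizing offsets are disclosed.*

*(b) Let $D\to\infty$ with $65D\le(1-b)\ell$. Consider the fillings $(w_j,1-D/w_j)$, where $w_1=\lceil D/(1-a)\rceil$ and $w_2=\lfloor D/(1-b)\rfloor$. Suppose a rule depending only on $U$ labels each cutting window as hidden or saturated. If, under each filling, all labels are correct with probability at least $0.9$, then the minimax error is at least $\rho D/2-1$.*

Since $\sigma_{B_*}\le L\sqrt B$ for all $B\in\mathcal B$, assumption (2) implies (A.2) whenever $\ell=O(\sigma_{B_*})$.

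*Proof.* All sums of windows that miss the core are functions of $U$. So are all sums at far offsets. We show that three further events hold w.h.p.

First, every window meeting the core has a far offset with $H_B(S_e(I))>h_B$. Given the instance, its tokens are determined by at most two intervals of $B$ rows. At least $n/(2B)$ far offsets read pairwise disjoint rows outside these intervals. Their sums are conditionally independent copies of $\Gamma_B$. The failure probability is at most $e^{-L^2/2}$ for each of at most $n^2$ windows.

Second, these windows have $H_B(S_e(I))\le h_B$ at every nonzero offset that is not far. By Lemma 1(b), the total failure probability is at most
$$\sum_{B\in\mathcal B}(B+\ell)\cdot2\ell\cdot BL^2/n=o(1).$$
For quoting surroundings, first condition on the quoted rows. This makes the NTP distributions nonrandom, and these offsets do not read those rows because $\ell+\max\mathcal B=o(\Lambda)$.

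Third, all saturated cutting windows have $p(I)=1/(T+1)$. A cutting window has an endpoint in the core, so there are at most $2|\mathcal B|\ell$ of them. By Lemma 1(d), the failure probability is at most $2|\mathcal B|\ell\,Tne^{-h_{\rm sat}}=2/L$.

On these events, a hidden window meeting the core attains its minimum at a far offset. In case (a), the data therefore coincide w.h.p. with a fixed function of $U$. The two data laws are at total variation distance $o(1)$.

In case (b), a window containing the core has
$$M(I)=\min\Big\{\min_{e\text{ far}}S_e(I),\ \Sigma+\sum_{i\in I\setminus\mathcal C}X_i\Big\}.$$
So the data coincide with a fixed function of $(U,\Sigma)$ with probability at least $0.9-o(1)$.

Under filling $j$, we have $\Sigma=\Gamma_{\ell-w_2}+Y_j$ with independent summands. Here $Y_j$ has mean $w_2-D$ and variance at most $2w_2$. The density of $\Gamma_k$ is unimodal and bounded by $k^{-1/2}$, so a shift by $x$ changes its law by at most $|x|/\sqrt k$ in total variation. Taking $Y_1,Y_2$ independent, the two laws of $\Sigma$ are within
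$$\frac{\mathbb E|Y_1-Y_2|}{\sqrt{\ell-w_2}}\le2\sqrt{\frac{w_2}{\ell-w_2}}\le\frac14.$$
The two data laws are thus within $0.45+o(1)$.

In both cases the distance is below $1/2$. An estimator that succeeds with probability $3/4$, at a radius below half the gap between the two change points, would force a distance of at least $1/2$. The gaps are $\ell$ and $w_2-w_1\ge\rho D-2$. ∎

Given the level of the surroundings, the $X_i$ in this construction are independent. By (A.1), a watermarked $X_i$ has density $\sum_{v:\mu_i(v)>0}e^{-x/\mu_i(v)}\le Ae^{-x}$. A window with $w$ watermarked tokens therefore satisfies
$$P(H(I)>h_B)\le A^wBL^2/n. \tag{A.3}$$

**Lemma 3.** *Let $\ell\le\max(B_*,L)$ and $\kappa=1/(8A)$, and condition on the level of the surroundings. W.h.p., every window meeting the core satisfies*
$$|S(I)-\mathbb ES(I)|\le CL^{-1/4}\sigma_B,$$
*and is hidden if it has at most $\kappa\sigma_B$ watermarked tokens.*

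*Proof.* The centered sum is a sum or difference of two centered partial sums started at $t_0$, each of length at most $2\max(B,L)$. For each dyadic $N\ge L$, apply the maximal Bernstein inequality to lengths up to $N$, with threshold $L^{1/4}\sqrt N$. The total failure probability is $O(Le^{-c\sqrt L})$. This proves the first claim.

Now suppose the window has at most $\kappa\sigma_B$ watermarked tokens. If $B\ge L$, then $S(I)\ge B-\sqrt{BL}/8$. Since $B\le n^{3/8}$,
$$H(I)\le L/64+1+\tfrac12\log B\le h_B.$$
If $B<L$, then (A.3) is at most $n^{-7/8}L^3$, and there are $O(L^2)$ such windows. ∎

### A.4 Proof of Theorem 2

Use quoting surroundings, $\ell=\lfloor\kappa\sigma_{B_*}/50\rfloor$, and the fillings of Lemma 2(a). By Lemma 3, we need only consider windows that meet the core and have more than $\kappa\sigma_B$ watermarked tokens. Such a window has $v\ge0.98\kappa\sigma_B$ tokens after the core.

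Let $X_i'=E_{i-\Lambda,\tilde y_i}$. Over the positions covered by these windows, the $X_i'$ are independent and stochastically bounded by $\mathrm{Exp}(1)$. The fluctuation bound of Lemma 3 therefore also holds for $S_{-\Lambda}(I)$.

Before and inside the core, $\mathbb EX_i'=1$. After the core,
$$\mathbb EX_i=0.8^2+0.2^2=0.68,\qquad\mathbb EX_i'=0.8\cdot\tfrac12+0.2=0.6.$$
Hence, w.h.p., all these windows satisfy
$$S(I)-S_{-\Lambda}(I)\ge0.08v-\ell-o(\sigma_B)>0.$$
The offset $-\Lambda$ is far, so they are hidden. Lemma 2(a) completes the proof. ∎

### A.5 Proofs of Theorem 3(i) and (iii)

*Part (i).* Use plain surroundings with level $b$ and the fillings of Lemma 2(a). If $B\le L/(2\log A)$, then (A.3) is at most $n^{-1/3}$.

Otherwise $B\asymp L$, and every window has $\mathbb ES(I)\ge bB$. For a small fixed $\eta$, Lemma 1(a),(c) give
$$H(I)\le BJ(b-\eta)+O(\log L)\le h_B$$
except with probability $2e^{-cB}$.

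In either case $P(H(I)>h_B)\le n^{-c_1}$ for some $c_1\in(0,1/3]$. Take $\ell=\lfloor n^{c_1/2}\rfloor$. Then (A.2) holds, and a union bound shows that w.h.p. all windows meeting the core are hidden. Apply Lemma 2(a).

*Part (iii), rate.* The hypothesis gives $B\ge cL$, so $\sigma_B\asymp\sqrt{BL}$ and $\sigma_B\le CB$. Use plain surroundings with level $a$. Take $\ell=\lfloor\eta\sigma_B\rfloor$ for a small $\eta\le\kappa$, and $D=(1-b)\ell/65$.

Label a cutting window hidden if its right end lies in the core. These labels are correct w.h.p. by Lemma 3. Label the other cutting windows saturated. They start in the core, so Lemma 3 gives $S(I)\le aB+\ell+o(B)$. For small $\eta$,
$$H(I)\ge BJ(a+C\eta+o(1))\ge\log(nT)+cB\ge h_{\rm sat}.$$
Lemma 2(b) gives $R_0\ge c\sqrt{BL}$.

*Part (iii), constant.* Put $\theta=\sqrt{2BL}=o(B)$ and fix a small $\eta>0$. Now $h_B=(1-o(1))L$. By Lemma 1(c), $H_B(B-x\theta)=(x^2+o(1))L$ for fixed $x>0$.

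For the lower bound, repeat the last construction with $D=(1-\eta)\theta$ and $\ell=\lceil65D/(1-b)\rceil=o(B)$. A window ending in the core has $\mathbb ES(I)\ge B-D$. By the fluctuation bound of Lemma 3, all such windows are hidden. The other cutting windows are saturated as before. Thus $R_0\ge(1-\eta)\rho\theta/2-1$.

For the upper bound, set
$$w^-=\Big\lfloor\frac{(1-\eta)\theta}{1-a}\Big\rfloor,\qquad w^+=\Big\lceil\frac{(1+\eta)\theta}{1-b}\Big\rceil.$$
Apply Lemma 1(a) with deviation $\eta\theta/2$. As in Theorem 1, $P(p_t>L^{-2})=o(1/L)$ for $t\ge\tau+w^+$. For $t\le\tau+w^-$, we get $H(I)\le h_B$ except with polynomially small probability.

For such a $t$, let $M^\dagger$ be the minimum over offsets at distance at least $B$ from $d$. These offsets read rows independent of $\tilde y_I$. Given $\tilde y_I$, the variable $M^\dagger$ is therefore stochastically larger than $M^{(1)}(I)$, and its $p$-value is valid.

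As in Lemma 2, $H_B(M^\dagger)>h_B$ except with probability $e^{-L^2/2}$. By Lemma 1(b), the other wrong offsets have $H_B(S_e(I))\le h_B$ except with probability $2B^2L^2/n$. Outside these exceptional events $M(I)=M^\dagger$, so $P(p_t\le L^{-2})=o(1/L)$.

The dyadic argument of Theorem 1 now gives $w^-\le\hat t-\tau\le w^+$ w.h.p. Subtract $(w^-+w^+)/2$ from $\hat t$, and let $\eta\downarrow0$. ∎

### A.6 Proof of Theorem 4(i)

Let $\eta\le\kappa/2$ be small and assume $K\{\log T+(\log L)^2\}\le\eta L$. Take $\ell=\lfloor\eta L/K\rfloor$ and $D=(1-b)\ell/65$. Use plain surroundings with level $u$ uniform on $[a,b]$. The constants below do not depend on $\eta$.

Label a cutting window hidden if it ends in the core or has size $B\le\kappa L$. Every other cutting window starts in the core. Label it saturated if $B\ge3L/J(b)$. By Lemma 3, these labels are correct w.h.p.; in the second case $S(I)\le bB+\ell+o(B)$, so $H(I)\ge2L\ge h_{\rm sat}$ for small $\eta$.

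For each remaining size $B\asymp L$, let $Y_B$ be the sum of the $B$ variables $X_i$ just after the core. It is a function of $U$. A window of size $B$ starting in the core adds some core entries to $Y_B$ and removes some of its last $\ell$ entries. Thus all these windows satisfy $|S(I)-Y_B|\le2\ell$, except with probability $O(Ke^{-c\ell})=o(1)$.

Define $x_B^-<x_B^+$ by $H_B(x_B^-)=h_{\rm sat}$ and $H_B(x_B^+)=h_B$. By Lemma 1(c), $J(x_B^+/B)\ge J(b)/6$. So $|J'|\ge c$ on $(0,x_B^+/B]$, and
$$x_B^+-x_B^-\le C(\log T+\log L)\le C\ell.$$
Label the remaining windows of size $B$ hidden if $Y_B\ge x_B^+$, and saturated otherwise. These labels are correct unless $Y_B\in[x_B^--2\ell,\,x_B^++2\ell]$.

We claim that $Y_B$ has density at most $C/B$. Fix $u$ and split $Y_B$ into two independent halves. Given the tokens, each half has at least $B/5$ terms $\pi Z_i$ with a common $\pi\ge(1-\sqrt b)/A$. Each half therefore has density at most $C/\sqrt B$.

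If the total equals $x$, one half deviates from its mean by at least $|x-uB|/2$. Splitting the convolution integral accordingly and applying Chebyshev's inequality bounds the conditional density by
$$\frac C{\sqrt B}\min\Big\{1,\frac B{(x-uB)^2}\Big\}.$$
Integration over $u$ proves the claim.

Some label is thus wrong with probability at most $CK\ell/L+o(1)\le C\eta+o(1)$. This is below $0.1$ for small $\eta$, and Lemma 2(b) gives $R_0\ge c\ell$. ∎

### A.7 Proofs of Theorems 3(ii) and 4(ii)

We show that Algorithm 1 satisfies $P(|\hat\tau-\tau|>r)\le Ce^{-cr}+o(1)$ on $\mathcal P_0$.

In both settings $T\ge2L^2$, all sizes have order $\bar B$, and $\log\bar B=o(\lambda)$. By Theorem 1, $\tau\le\hat t\le\tau+\bar B$ w.h.p. So we need only consider positions with $|s-\tau|\le\bar B$ and their $O(\bar B^2)$ windows and companions. By (A.1) and Lemma 1(a), the following hold w.h.p.:

- All their entries satisfy $X_i\le2\log\bar B$.
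- All their averages $S(I)/|I|$ are at least $a/2$.
- The averages of fully watermarked windows lie in $[a-o(1),b+o(1)]$.

*Step 1: the size of the $p$-values.* Let $p^\bullet(I)$ and $p^\circ(I)$ be computed with $x=S(I)$ and $x=\min_{e\ne d}S_e(I)$, respectively, in place of $M(I)$. Then $p=\min(p^\bullet,p^\circ)$.

Put $z=\bar B^2$ and $F=F_I(x)$. By Chebyshev's inequality for the binomial count, w.h.p. each of these values is within $z\sqrt{F/T}+1/T$ of its $F$. Each is also at least $1/(T+1)$. Treating $F\ge16z^2/T$ and $F<16z^2/T$ separately shows that each is within a factor $32z^2$ of $\max(F,1/T)$. Lemma 1(d) then gives
$$-\log p^\bullet(I)=\min\{(H(I)-L)_+,\log T\}+O(\log\bar B). \tag{A.4}$$

By Lemma 1(b), w.h.p. all wrong offsets of these windows have $H_{|I|}(S_e(I))\le L+3\log\bar B$. Hence $-\log p^\circ(I)=O(\log\bar B)=o(\lambda)$. Readability is therefore unchanged if $p$ is replaced by $p^\bullet$.

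*Step 2: inverting the $p$-values.* Let $I$ be readable. The function $(B,x)\mapsto BJ(x/B)$ is Lipschitz on $\{x\ge aB/2\}$, so $|H(I')-H(I)|=O(\log\bar B)$. By Step 1 and Lemma 1(d), both $I$ and $I'$ have $p=p^\bullet$, and the value $F$ at the true sum lies in $[e^{\lambda/2}/T,\,e^{-\lambda/2}]$. It follows that
$$|\log(p/F)|=O(ze^{-\lambda/4})=o(1/\bar B).$$

Gaussian isoperimetry (Borell, 1975) implies the following. If $f$ is a $1$-Lipschitz function of a standard Gaussian vector and $\Phi$ is the standard normal distribution function, then for $h\ge0$,
$$\Phi^{-1}(P(f\le r+h))\ge\Phi^{-1}(P(f\le r))+h.$$
Write each entry of a random key as half the sum of two squared independent standard Gaussians. Then $\sqrt{2M^{(1)}(I)}$ is a minimum of norms of coordinate projections, so it is $1$-Lipschitz for every text. In particular, the continuous function $F_I$ is strictly increasing on $(0,\infty)$.

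The derivative of $\Phi^{-1}(q)$ with respect to $\log q$ is at most $2$ for $q\le1/2$. Thus $\hat S=F_I^{-1}(p(I))$ satisfies
$$\big|\sqrt{2\hat S}-\sqrt{2S(I)}\big|\le|\Phi^{-1}(p)-\Phi^{-1}(F)|\le2|\log(p/F)|.$$
Since $S(I)=O(\bar B\log\bar B)$, we obtain $\hat S=S(I)+o(1)$ uniformly. The same holds for $I'$.

Put $x_s=X_{s+B}$ in the single-size setting and $x_s=0$ in the other, so that $S(I')-S(I)=X_s-x_s$. The function $g$ is bounded and Lipschitz. Hence $g_s=g(X_s-x_s)+o(1)$ whenever $s$ has a readable window.

*Step 3: every $s\in(\tau,\tau+\bar B]$ has a readable window.* For a single size, the hypotheses give
$$L+cB\le H(I)\le\log(nT)-cB,$$
and (A.4) applies.

For the grid, follow $BJ(S(I)/B)$ as $B$ increases. It starts below $L$ and ends above $2L$. The function $BJ(x/B)$ is nonincreasing in $x$ and has derivative $(\log(B/x))_+$ in $B$. One grid step therefore raises it by at most $\frac18\log T$. So some size has
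$$L+\tfrac12\log T\le BJ(S(I)/B)\le L+\tfrac58\log T.$$
That window is readable by Lemma 1(c) and (A.4).

*Step 4: localization.* Define $g_s^*=g(X_s-x_s)$ for $s>\tau$. For $s\le\tau$, define $g_s^*=\chi_s\,g(X_s-x_s)$, where $\chi_s$ indicates that some window starting at $s+1$ is readable according to $p^\bullet$. Steps 1–3 give $\max_s|g_s-g_s^*|\le\gamma/2$ w.h.p.

For $Z\sim\mathrm{Exp}(1)$, $x\ge0$ and $0<\pi\le1$, direct integration gives
$$\mathbb E\,g(\pi Z-x)=e^{-x/\pi}\,\frac{\pi(1-\pi)}{(1+\pi)^3}. \tag{A.5}$$

Let $s\le\tau$. The variables $\chi_s$, $x_s$ and $g^*_{s'}$ for $s'>s$ are determined by the random keys and the rows $i+d$ with $s<i\le m$. The variable $X_s$ is $\mathrm{Exp}(1)$ and independent of these. By (A.5) with $\pi=1$, the sequence $g_\tau^*,g_{\tau-1}^*,\dots$ consists of bounded martingale differences.

For $\tau<s\le\tau+\bar B$, the $g_s^*$ depend on disjoint rows and are independent. Condition (1) gives $\pi_s\le\sqrt b$ and $P(\pi_s\ge a/2)\ge a/2$. Also $x_s$ is independent of $(\pi_s,Z_s)$ and has mean at most one. By (A.5) and Jensen's inequality,
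$$\mathbb Eg_s^*\ge a^2(1-\sqrt b)e^{-2/a}/32=2\gamma.$$

On the events above, $\hat\tau=\tau-k$ implies $\sum_{s=\tau-k+1}^\tau g_s^*\ge k\gamma/2$. Likewise $\hat\tau=\tau+k$ implies $\sum_{s=\tau+1}^{\tau+k}g_s^*\le3k\gamma/2$. By the Azuma–Hoeffding inequality, each has probability at most $e^{-ck}$. Summing over $k>r$ completes the proof. ∎

### A.8 Proof of Corollary 1

If $\beta<\beta^*$, choose $\epsilon$ with $(1-\epsilon)(1+\beta^*)>(1+\epsilon)(1+\beta)$. Every $B$ then satisfies the hypothesis of Theorem 3(i) or of Theorem 3(iii), so $R_0\ge cL$. Theorem 1 with $B=\lceil2L/J(b)\rceil$ gives the matching upper bound.

If $\beta>\beta^*$, then $B=\lceil(1+\epsilon)L/J(b)\rceil$ satisfies the hypotheses of Theorem 3(ii) for small $\epsilon$. ∎
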